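# Risk Correction Provably Mitigates Overfitting in Classification from Two Unlabeled Datasets: A Tight Estimation Error Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled-unlabeled (UU) classification learns a binary classifier from two unlabeled datasets with different class priors. Lu et al. (2020) reduced its overfitting by passing two parts of the unbiased risk estimator through non-negative correction functions. Their estimation error bound, however, is no better than the one known without correction. We prove a bound that separates the two methods. For symmetric losses, correction divides the small-risk complexity term by an explicit factor $\Gamma$, which depends only on the class priors and can be arbitrarily large. The price is governed by the sampling fluctuation of a single classifier. For the zero-one loss and finite classes, we give matching lower bounds for every correction function, for the unbiased minimizer, and for the realizable minimax risk. In one regime the unbiased minimizer is inconsistent while the corrected minimizer attains the minimax rate. We also give a recentered estimator that keeps the gain without the price.

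## 1 Introduction

Class proportions are often easier to obtain than individual labels. Two unlabeled (U) datasets with different proportions suffice to minimize the balanced error (du Plessis et al., 2013; Menon et al., 2015). If the priors are known, they also yield an unbiased estimator of the classification risk, which permits empirical risk minimization (ERM) (Lu et al., 2019).

This estimator can become negative, and its minimizer can overfit. Extending ideas of Kiryo et al. (2017) and Ishida et al. (2019), Lu et al. (2020) forced its two class-wise parts to be non-negative. They bounded the estimation error of the resulting minimizer by Rademacher complexities, assuming that both class-wise risks stay away from zero on the whole model class.

That bound shows that correction preserves consistency, but it does not show any benefit. Later analyses of corrected estimators likewise conclude that the rate is unchanged (Wang et al., 2024; see Wang et al., 2026, for a survey). Chou et al. (2020) related the weakness of unbiased estimators to the variance of their gradients. Faster rates are known for other weakly supervised learners, in positive-unlabeled learning (Coudray et al., 2023; Mansouri and Ben-David, 2025) and in learning from label proportions (Li et al., 2024). We know of no estimation error bound that separates the corrected UU minimizer from the unbiased one.

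In this paper we determine both errors. Let $R^*$ be the best risk in the model class. Let $\rho$ be a rate proportional to complexity divided by sample size, $\Gamma\ge1$ a function of the priors, and $\sigma$ a fluctuation that does not depend on the complexity. All three are defined in Sec. 3.2. The errors have the following orders.

| Learner | Estimation error |
|---|---|
| Unbiased minimizer | $\Gamma\rho+\sqrt{\Gamma\rho R^*}$ |
| Corrected minimizer | $\rho+\sigma+\sqrt{\Gamma\rho(R^*+\sigma)}$ |
| Recentered minimizer (upper bound) | $\rho+\sqrt{\Gamma\rho R^*}$ |
| Best learner with output in the class, when $R^*=0$ | $\rho$ |

Our results have the following scope.

- The upper bounds cover symmetric losses with finite or VC classes, and the sigmoid loss with norm-bounded deep networks. They need no lower bound on the class-wise risks. For general Lipschitz losses, we remove that assumption from the original bound.
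- The lower bounds concern the zero-one loss and finite classes. Under the conditions of Theorem 8, they match the upper bounds simultaneously in the priors, the two sample sizes, the class size and $R^*$.

**Organization.** Sec. 2 fixes the setting and recalls the earlier bound. Sec. 3 states our results, Sec. 4 compares the minimizers on examples, and Sec. 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Throughout, $C$ is a universal constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants only. We assume that the minimizers below exist and that suprema are measurable.

### 2.1 Learning from two sets of U data

Let $P_{\rm p},P_{\rm n}$ be the class-conditional distributions, and let $\pi_{\rm p}\in(0,1)$ and $\pi_{\rm n}=1-\pi_{\rm p}$ be the test priors. We observe independent i.i.d. samples of sizes $n$ and $n'$ from
$$P=\theta P_{\rm p}+\bar\theta P_{\rm n},\qquad P'=\theta'P_{\rm p}+\bar\theta'P_{\rm n},$$
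where $\bar\theta=1-\theta$, $\bar\theta'=1-\theta'$ and $\gamma=\theta-\theta'>0$. All priors are known. The empirical measures are $\hat P$ and $\hat P'$, and $N=n+n'$. Put
$$a=\frac{\bar\theta'\pi_{\rm p}}\gamma,\quad b=\frac{\theta'\pi_{\rm n}}\gamma,\quad c=\frac{\bar\theta\pi_{\rm p}}\gamma,\quad d=\frac{\theta\pi_{\rm n}}\gamma,\quad A=a+b,\quad B=c+d.$$

For a loss $\ell\ge0$ and a classifier $g$, write $\ell_g^\pm(x)=\ell(g(x),\pm1)$. The risk is $R=r_1+r_2$, where
$$r_1(g)=\pi_{\rm p}P_{\rm p}\ell_g^+=aP\ell_g^+-cP'\ell_g^+,\qquad r_2(g)=\pi_{\rm n}P_{\rm n}\ell_g^-=dP'\ell_g^--bP\ell_g^-.$$
Replacing $P,P'$ by $\hat P,\hat P'$ gives unbiased estimates $\hat r_1,\hat r_2$. Let $g^*$ minimize $R$ over the model class $\mathcal G$, and let $R^*=R(g^*)$.

A loss is *symmetric* if $\ell(t,+1)+\ell(t,-1)=1$. The zero-one, ramp and sigmoid losses are examples.

### 2.2 The corrected risk and its known guarantee

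A *correction function* is a non-negative Lipschitz function $f$ with $f(z)=z$ for $z\ge0$. Given two of them with Lipschitz constant $L_f\ge1$, define
$$\hat R_{\rm uu}=\hat r_1+\hat r_2,\qquad \hat R_{\rm cc}=f_1(\hat r_1)+f_2(\hat r_2).$$
Let $\hat g_{\rm uu}$ and $\hat g_{\rm cc}$ be any minimizers of these over $\mathcal G$.

Suppose that on the range of $\mathcal G$ the loss is $L_\ell$-Lipschitz and at most $C_\ell$. Let $\mathfrak R_n,\mathfrak R_{n'}$ be the Rademacher complexities of $\mathcal G$ under $P,P'$, and let $\chi=A/\sqrt n+B/\sqrt{n'}$. Theorem 4 of Lu et al. (2020) further assumes that $\inf_{\mathcal G}r_1\ge\alpha>0$, that $\inf_{\mathcal G}r_2\ge\beta>0$, and that $\mathcal G=-\mathcal G$. It states that, with probability at least $1-\delta$,
$$R(\hat g_{\rm cc})-R^*\le8L_fL_\ell(A\mathfrak R_n+B\mathfrak R_{n'})+2(L_f+1)(A+B)C_\ell\Delta+2L_fC_\ell\chi\sqrt{\tfrac12\ln\tfrac1\delta}.\tag{1}$$
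Here $\Delta$ decays exponentially in the sample sizes, at a speed set by $\alpha$ and $\beta$. For a finite class of $\pm1$-valued classifiers with $\ln|\mathcal G|\le D$, the resulting guarantee has order $\chi\sqrt D$.

## 3 Tight Analysis of Risk Correction

We first isolate the extra information that correction provides. We then turn it into an error bound and show that this bound is tight.

### 3.1 What does correction add to unbiased ERM?

Define
$$e_k(g)=(r_k-\hat r_k)(g)-(r_k-\hat r_k)(g^*),\qquad \zeta=\sum_{k=1}^2|\hat r_k(g^*)-r_k(g^*)|,\qquad\bar\zeta=(L_f+1)\zeta.$$
The variable $\zeta$ involves only the fixed classifier $g^*$.

**Lemma 1.** *If $\hat R_{\rm cc}(g)\le\hat R_{\rm cc}(g^*)$, then*
$$R(g)-R^*\le e_1(g)+e_2(g)+\bar\zeta,\tag{2}$$
$$r_k(g)\le R^*+\bar\zeta+e_k(g)\qquad(k=1,2).\tag{3}$$

The unbiased minimizer also satisfies (2), even without $\bar\zeta$. Correction adds (3), which controls each class-wise risk by its own noise.

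To see why this matters, suppose that $b\gg a$. Errors on positive examples are then cheap in risk, but they create large noise in $\hat r_2$. The unbiased minimizer may accept many such errors in exchange for a very negative $\hat r_2$. Correction removes this reward.

Comparing directly with $g^*$ also removes the extra assumptions behind (1).

**Proposition 2.** *Suppose that on the range of $\mathcal G$ the loss is $L_\ell$-Lipschitz and at most $C_\ell$. Then, with probability at least $1-\delta$,*
$$R(\hat g_{\rm cc})-R^*\le2L_\ell(A\mathfrak R_n+B\mathfrak R_{n'})+(L_f+1)C_\ell\chi\sqrt{\tfrac12\ln\tfrac5\delta}.$$

This elementary bound makes no use of (3). We use (3) next.

### 3.2 Estimation error bound

Let $\kappa=\gamma/(\pi_{\rm p}\pi_{\rm n})$, so that $\kappa(ad-bc)=1$. The risks of $g$ under the two training priors are
$$q(g)=\theta P_{\rm p}\ell^+_g+\bar\theta P_{\rm n}\ell^-_g=\kappa(dr_1+cr_2),\qquad q'(g)=\theta'P_{\rm p}\ell^+_g+\bar\theta'P_{\rm n}\ell^-_g=\kappa(br_1+ar_2).$$
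We measure complexity by relative deviations, as in the theory of optimistic rates (Boucheron et al., 2005; Srebro et al., 2010).

**Definition 3.** *For $D>0$, let $\mathcal A(D)$ be the event that, for all $g\in\mathcal G$ and both signs,*
$$|(\hat P-P)(\ell_g^\pm-\ell_{g^*}^\pm)|\le\sqrt{\frac{D\,(q(g)+q(g^*))}n}+\frac Dn,$$
*and that the same holds with $\hat P',P',q',n'$.*

**Lemma 4.** *Let the loss be symmetric and $0<\delta\le1/2$. Then $\Pr(\mathcal A(D))\ge1-\delta$ in each of the following cases.*

*(a) $\mathcal G$ is finite and $D=8\ln(8|\mathcal G|/\delta)$.*

*(b) The sets $\{\ell_g^+>t\}$, for $g\in\mathcal G$ and $t\in\mathbb R$, have VC dimension at most $V\ge1$, and $D=C(V\ln N+\ln(1/\delta))$.*

*(c) The loss is the sigmoid loss, and $D=C(\beta_{\mathcal G}^2\ln^3N+\ln(1/\delta))$. Here $\beta_{\mathcal G}\ge1$ satisfies $\mathbb E_\varepsilon\sup_g|\frac1k\sum_{i\le k}\varepsilon_ig(x_i)|\le\beta_{\mathcal G}/\sqrt k$ for all $k$ and all $x_1,\dots,x_k$, with Rademacher signs $\varepsilon_i$.*

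The quantities in our bound are
$$\nu=\frac An+\frac B{n'},\qquad \rho=\frac{\theta(1-\theta')}{\theta-\theta'}\,D\nu,\qquad \Gamma=\Big(1+\frac ba\Big)\Big(1+\frac cd\Big),\qquad K=\Gamma\rho,$$
$$s=A\sqrt{\theta\bar\theta/n}+B\sqrt{\theta'\bar\theta'/n'},\qquad\sigma(r)=s+\sqrt{2Kr/D}.$$
Equivalently, $\rho=\kappa ad\,D\nu$ and $K=\kappa AB\,D\nu$. Hence $D\nu\le\rho\le K$, and $\sigma(r)$ does not depend on $D$.

**Theorem 5 (Estimation error bound).** *For any non-negative loss, on the event $\mathcal A(D)$,*
$$R(\hat g_{\rm cc})-R^*\le6\rho+4\sqrt{\Gamma\rho\,(R^*+\bar\zeta)}+\bar\zeta,\tag{4}$$
$$R(\hat g_{\rm uu})-R^*\le4\Gamma\rho+4\sqrt{\Gamma\rho R^*}.\tag{5}$$
*If the loss is symmetric, then $\mathbb E\zeta\le\sigma(R^*)$, and with probability at least $1-\delta$,*
$$\zeta\le\sigma(R^*)\sqrt{2\ln(4/\delta)}+\nu\ln(4/\delta).$$

The first term of (4) lacks the factor $\Gamma$ that appears in (5). This factor is built from $b$ and $c$, the weights of the two negative terms of the unbiased estimator.

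Now consider networks $x\mapsto W_m\varphi(\cdots\varphi(W_1x))$ with $\|W_j\|_F\le M_j$ and $\|x\|\le C_x$, where $\varphi$ is element-wise, 1-Lipschitz and positive-homogeneous. This class is closed under negation. By Theorem 1 of Golowich et al. (2018), its Rademacher complexity on any $k$ points is at most $C_x(\sqrt{2m\ln2}+1)\prod_jM_j/\sqrt k$. Lemma 4(c) therefore gives the following.

**Corollary 6.** *For these networks and the sigmoid loss, (4) holds with probability at least $1-\delta$, where $0<\delta\le1/2$ and*
$$D=C\Big(\big(1+mC_x^2\textstyle\prod_jM_j^2\big)\ln^3N+\ln(1/\delta)\Big).$$

**Removing the fluctuation.** The term $\bar\zeta$ arises because correction acts at the fixed level zero, while the class proportions in the samples are random. If $D$ is known, this can be avoided. Put
$$\lambda_1=\kappa D\nu(Ad+Bb),\qquad\lambda_2=\kappa D\nu(Ac+Ba),\qquad\hat U=\lambda_1\hat r_1+\lambda_2\hat r_2.$$
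Let $\hat g_{\rm rc}$ minimize the *recentered* risk
$$\hat R_{\rm uu}(g)+\sqrt{2\big(\hat U(g)-\textstyle\inf_{h\in\mathcal G}\hat U(h)\big)}.$$
The square-root form follows sample variance penalization (Maurer and Pontil, 2009).

**Theorem 7.** *On $\mathcal A(D)$, we have $R(\hat g_{\rm rc})-R^*\le11\rho+6\sqrt{\Gamma\rho R^*}$.*

### 3.3 Tightness

Fix the priors, $n$, $n'$ and $D$. We use the zero-one loss and classes of $\pm1$-valued classifiers with $\ln|\mathcal G|\le D$. On such classifiers the ramp loss equals the zero-one loss, so the results apply to that Lipschitz loss too.

Let $\mathcal E_{\rm cc}(r)$ be the expected estimation error of the worst corrected minimizer, maximized over all such classes and all $P_{\rm p},P_{\rm n}$ with $R^*\le r$. Define $\mathcal E_{\rm uu}(r)$ in the same way. Let
$$\mathcal E_{\rm opt}=\sup_{\mathcal G}\ \inf_{\hat g}\ \sup_{P_{\rm p},P_{\rm n}:\,R^*=0}\mathbb E\,R(\hat g),$$
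where the infimum is over all learners with output in $\mathcal G$. Finally, put
$$\pi_0=\min\{\pi_{\rm p},\pi_{\rm n}\},\qquad\Psi(r)=\rho+\sigma(r)+\sqrt{K(r+\sigma(r))}.$$

**Theorem 8 (Matching bounds).** *There is a universal constant $C_0$ such that the following hold whenever $D\ge C_0\ln N$ and $\rho\le\pi_0$.*

*(a) $\mathcal E_{\rm opt}\asymp\rho$. If learners may output arbitrary classifiers, the minimax risk is still $\gtrsim\rho/\ln N$.*

*(b) $\mathcal E_{\rm uu}(r)\lesssim K+\sqrt{Kr}$, and the reverse inequality holds if $r+K\le\pi_0/4$. Moreover, $\mathcal E_{\rm uu}(0)\gtrsim\min\{K,\pi_0\}$, and this last bound holds under every tie-breaking rule.*

*(c) $\mathcal E_{\rm cc}(r)\lesssim L_f\Psi(r)$. Suppose also that $r+\Psi(r)\le\pi_0/4$, that $n\theta$ and $n'\theta'$ are integers, and that $n\theta\bar\theta,\ n'\theta'\bar\theta'\ge C_0$. Then $\mathcal E_{\rm cc}(r)\gtrsim\Psi(r)$ for every pair of correction functions.*

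The best constant classifier has risk $\pi_0$. Up to constants, the conditions involving $\pi_0$ therefore say that the guarantee is non-trivial. Part (c) shows that no choice of correction functions improves the worst-case order of (4).

## 4 Comparison of the Minimizers

The two ratios in $\Gamma$ are odds ratios:
$$\frac ba=\frac{\theta'/\bar\theta'}{\pi_{\rm p}/\pi_{\rm n}},\qquad\frac cd=\frac{\pi_{\rm p}/\pi_{\rm n}}{\theta/\bar\theta}.$$
Thus $\Gamma\le4$ if $\theta'\le\pi_{\rm p}\le\theta$, and $\Gamma$ is large exactly when the test odds lie far outside the range of the training odds. Under the conditions of Theorem 8, a fixed correction lowers the order of the worst-case error if and only if $\Gamma\gg1$ and $r+\sigma(r)\ll K$.

The table evaluates Theorem 8 for $r=0$, fixed correction functions and $n=n'\to\infty$. The last six columns give orders. In the last row, $n$ is a multiple of 5.

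| $\theta,\ \theta'$ | $\pi_{\rm p}$ | $D$ | $\Gamma$ | $s$ | $\chi\sqrt D$, as in (1) | $\mathcal E_{\rm uu}$ | $\mathcal E_{\rm cc}$ | $\mathcal E_{\rm opt}$ |
|---|---|---|---|---|---|---|---|---|
| $2n^{-1/5},\ n^{-1/5}$ | $1/2$ | $n^{3/5}$ | $n^{1/5}$ | $n^{-2/5}$ | $1$ | $1$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $0.6,\ 0.4$ | $n^{-1/6}$ | $n^{2/3}$ | $n^{1/6}$ | $n^{-1/2}$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $0.6,\ 0.4$ | $1/2$ | $n^{1/4}$ | $1$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-3/4}$ | $n^{-1/2}$ | $n^{-3/4}$ |

In the first row, positives are rare in both training sets. The earlier bound does not vanish and the unbiased minimizer is inconsistent, yet the corrected minimizer is minimax optimal. In the second row, correction doubles the exponent. In the third row the model class is small, and correction hurts. The recentered minimizer attains $\mathcal E_{\rm opt}$ in all three rows.

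## 5 Conclusions

We strengthened the estimation error bound for corrected UU classification and proved matching lower bounds. Correction saves a factor $\Gamma$ in the small-risk complexity term, at the price of a fluctuation that recentering removes.

The results have three limits. For the logistic loss, our only explicit bound is Proposition 2. Our minimax lower bound concerns the realizable case. Finally, the experiments of Lu et al. (2020) all have $\Gamma\le4$, so the gains observed there call for an explanation other than this worst-case factor.

## Appendix A. Proofs

We attach to each training point its unobserved label $y$, and we also write $P,P'$ for the resulting joint laws.

### A.1 Proof of Lemma 1

A correction function satisfies $f(z)\ge\max\{z,0\}$, and $f(z)\le r+L_f|z-r|$ for every $r\ge0$. Hence
$$\max\{\hat r_1(g),\hat r_2(g),\hat R_{\rm uu}(g)\}\le\hat R_{\rm cc}(g)\le\hat R_{\rm cc}(g^*)\le R^*+L_f\zeta.\tag{6}$$
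Substituting (6) into the identities
$$R(g)=\hat R_{\rm uu}(g)+e_1(g)+e_2(g)+(R-\hat R_{\rm uu})(g^*),\qquad r_k(g)=\hat r_k(g)+e_k(g)+(r_k-\hat r_k)(g^*)$$
gives (2) and (3). ∎

### A.2 Proof of Proposition 2

By (6), $R(\hat g_{\rm cc})-R^*\le\sup_g(R-\hat R_{\rm uu})(g)+L_f\zeta$. Symmetrization and contraction, applied to each of the four terms of $\hat R_{\rm uu}$, bound the mean of the supremum by $2L_\ell(A\mathfrak R_n+B\mathfrak R_{n'})$.

The variable $\zeta$ is the maximum of the four centered variables $\pm(\hat r_1-r_1)(g^*)\pm(\hat r_2-r_2)(g^*)$. These four and the supremum each change by at most $AC_\ell/n$ or $BC_\ell/n'$ when one point is replaced. By McDiarmid's inequality, each exceeds its mean by more than $C_\ell\chi\sqrt{\ln(5/\delta)/2}$ with probability at most $\delta/5$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 4

Let $\phi_g^\pm(x,y)=\ell_g^\pm(x)\mathbf 1\{y=\pm1\}\in[0,1]$. Symmetry of the loss gives
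$$\ell_g^+=1-\ell_g^-=\mathbf 1\{y=-1\}+\phi_g^+-\phi_g^-,\qquad P\phi_g^++P\phi_g^-=q(g).\tag{7}$$
Suppose that
$$|(\hat P-P)\phi|\le\sqrt{\epsilon P\phi}+\epsilon\quad\text{for all }\phi=\phi_g^\pm.\tag{8}$$
Summing four such inequalities gives the condition of Definition 3 for the first sample, with $D=4n\epsilon$. The second sample is treated identically, so it suffices to establish (8).

(a) Bernstein's inequality and a union bound give (8), for both samples, with $n\epsilon=2\ln(8|\mathcal G|/\delta)$.

(b) The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) imply the following. For a class of sets of VC dimension at most $V$, with probability at least $1-\delta/4$, every set $S$ in it satisfies $|(\hat P-P)S|\le\sqrt{\epsilon P(S)}+\epsilon$, where $n\epsilon=C(V\ln N+\ln(1/\delta))$. Apply this to the sets $\{\phi_g^+>t\}$ and to the sets $\{\phi_g^-\ge t\}$. Integrating over $t\in(0,1)$ and using Jensen's inequality gives (8).

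(c) Srebro et al. (2010, Lemma 2.2) consider a non-negative loss with $H$-Lipschitz derivative. They bound the empirical Rademacher complexity of the loss functions with empirical mean at most $z$ by $21\sqrt{6Hz}\ln^{3/2}(64n)$ times the worst-case Rademacher complexity of $\mathcal G$. For each of the classes $\{\phi_g^+\}$ and $\{\phi_g^-\}$, this is at most $\sqrt{\epsilon_0z}$, where $n\epsilon_0=C\beta_{\mathcal G}^2\ln^3N$.

Within one of these classes, let $Z_z=\sup\{|(\hat P-P)\phi|:P\phi\le z\}$. Every $\phi$ in this supremum has $\hat P\phi\le z+Z_z$. Symmetrization and Jensen's inequality give $\mathbb EZ_z\le2\sqrt{\epsilon_0(z+\mathbb EZ_z)}$, so $\mathbb EZ_z\lesssim\sqrt{\epsilon_0z}+\epsilon_0$.

Talagrand's inequality (Bousquet, 2002) gives $Z_z\lesssim\mathbb EZ_z+\sqrt{zt/n}+t/n$ with probability at least $1-\exp(-t)$. Take a union bound over the levels $z=2^j/n$, for $0\le j\le\lceil\log_2n\rceil$. Each $\phi$ has a level with $P\phi\le z\le2P\phi+1/n$, which yields (8). ∎

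### A.4 Proof of Theorem 5

**Two deviation inequalities.** For $g\in\mathcal G$, let $\eta=\max_\pm|(\hat P-P)(\ell_g^\pm-\ell_{g^*}^\pm)|$, define $\eta'$ likewise, and put $H(g)=A\eta+B\eta'$. Then
$$|e_1|\le a\eta+c\eta',\qquad|e_2|\le b\eta+d\eta',\qquad|e_1|+|e_2|\le H.$$
Define
$$U(g)=D\nu\,(Aq(g)+Bq'(g))=\lambda_1r_1(g)+\lambda_2r_2(g),\qquad U^*=U(g^*).$$
Since $\lambda_1+\lambda_2=2K$, we have $U(g)\le2KR(g)$. On $\mathcal A(D)$, the Cauchy–Schwarz inequality and $D\nu\le\rho$ give
$$H(g)\le\sqrt{U(g)+U^*}+\rho.\tag{9}$$

The key inequality is
$$\lambda_1|e_1(g)|+\lambda_2|e_2(g)|\le4\rho H(g),\tag{10}$$
where the right side contains $\rho$ rather than $K$. To prove it, note that the left side is at most
$$\kappa D\nu\Big\{\big[A(ad+bc)+2abB\big]\eta+\big[B(ad+bc)+2cdA\big]\eta'\Big\}.$$
From $bc\le ad$ we get $bB\le dA$ and $cA\le aB$. The two brackets are therefore at most $4adA$ and $4adB$, which proves (10).

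**The corrected minimizer.** Let $g=\hat g_{\rm cc}$ and $T=R^*+\bar\zeta$. Multiply (3) by $\lambda_k$, sum over $k$, and use (10). This gives $U(g)\le2KT+4\rho H$. Also $U^*\le2KT$. By (9),
$$H\le2\sqrt{KT}+2\sqrt{\rho H}+\rho\le2\sqrt{KT}+H/2+3\rho.$$
So $H\le4\sqrt{KT}+6\rho$, and (2) gives (4).

**The unbiased minimizer.** Let $x=R(\hat g_{\rm uu})-R^*$. Then
$$x\le H(\hat g_{\rm uu})\le\sqrt{2K(2R^*+x)}+\rho\le2\sqrt{KR^*}+x/2+2K,$$
which gives (5).

**The fluctuation.** For a symmetric loss,
$$\zeta\le A|(\hat P-P)\ell_{g^*}^+|+B|(\hat P'-P')\ell_{g^*}^+|.$$
By (7), the standard deviation of $\ell^+_{g^*}$ under $P$ is at most $\sqrt{\theta\bar\theta}+\sqrt{q(g^*)}$, and similarly under $P'$. Moreover,
$$A\sqrt{q(g^*)/n}+B\sqrt{q'(g^*)/n'}\le\sqrt{U^*/D}\le\sqrt{2KR^*/D}.$$
This gives $\mathbb E\zeta\le\sigma(R^*)$. Bernstein's inequality for each sample gives the tail bound. ∎

### A.5 Proof of Theorem 7

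Write $\tilde U=\hat U-\inf_{\mathcal G}\hat U$. By (9), (10) and $4\rho\sqrt z\le z/2+8\rho^2$, every $g$ satisfies
$$\hat U(g)-\hat U(g^*)\ge U(g)-U^*-4\rho H(g)\ge\tfrac12U(g)-\tfrac32U^*-12\rho^2.$$
Taking the infimum over $g$ gives $2\tilde U(g^*)\le3U^*+24\rho^2$. Since $\tilde U(g)\ge\hat U(g)-\hat U(g^*)$, we also get $U(g)+U^*\le2\tilde U(g)+4U^*+24\rho^2$. By (9),
$$H(g)\le\sqrt{2\tilde U(g)}+2\sqrt{U^*}+6\rho.$$
For $g=\hat g_{\rm rc}$, it follows that
$$R(g)-R^*\le H(g)+\sqrt{2\tilde U(g^*)}-\sqrt{2\tilde U(g)}\le(2+\sqrt3)\sqrt{U^*}+11\rho\le6\sqrt{KR^*}+11\rho.\qquad∎$$

### A.6 Proof of Theorem 8

#### Upper bounds

Apply Lemma 4(a) with $\delta=1/N$. It gives a complexity parameter at most $CD$. Since $A+B\ge1$, we have $1/N\le\rho$, so the failure event contributes at most $\rho$ to each expectation. Theorem 5 and Jensen's inequality give the upper bounds in (b) and (c). Theorem 7 gives the one in (a).

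For the lower bounds we use a symmetry. Exchanging the two classes and also the two datasets maps $(a,b,c,d,n,n')$ to $(d,c,b,a,n',n)$. It preserves $\rho$, $K$ and $\sigma$.

#### Lower bounds in (a)

Let $h=\sqrt{\theta\bar\theta'}-\sqrt{\bar\theta\theta'}$. Since $\gamma=\theta\bar\theta'-\bar\theta\theta'$, we have $\theta\bar\theta'\le\gamma^2/h^2\le4\theta\bar\theta'$. For $0<t\le1/16$, put
$$u=\frac{tD}{h^2}\Big(\sqrt{\bar\theta'/n}+\sqrt{\bar\theta/n'}\Big)^2,\qquad v=\frac{tD}{h^2}\Big(\sqrt{\theta'/n}+\sqrt{\theta/n'}\Big)^2.$$
Direct substitution gives
$$\sqrt{\theta u}-\sqrt{\bar\theta v}=\sqrt{tD/n},\qquad\sqrt{\bar\theta'v}-\sqrt{\theta'u}=\sqrt{tD/n'},\qquad t\rho\le\pi_{\rm p}u+\pi_{\rm n}v\le8t\rho.\tag{11}$$
In particular, $u,v\le1/2$.

Fix $p\in[u,1/2]$ and $J=\lfloor\exp D\rfloor$. The input space is the cube $\{\pm1\}^J$ together with two points $\oplus,\ominus$. The class consists of $g_1,\dots,g_J$, where $g_j(x)=x_j$ on the cube, $g_j(\oplus)=1$ and $g_j(\ominus)=-1$. Let $\mu$ be the product measure on the cube with $\mu(x_j=-1)=p$. Hypothesis $j$ is defined as follows.

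- $P_{\rm p}$ has $\mu$-density $u/p$ on $\{x_j=1\}$, and its remaining mass is at $\oplus$.
- $P_{\rm n}$ has $\mu$-density $v/p$ on $\{x_j=-1\}$, and its remaining mass is at $\ominus$.

Then $R(g_j)=0$. On the cube, the density $F$ of $P$ takes the two values $F_+=\theta u/p$ and $F_-=\bar\theta v/p$. Replacing $F$ by its $\mu$-mean gives a reference law that does not depend on $j$. The Kullback–Leibler divergence of $P$ from this law is $\mathrm{Ent}_\mu(F)=\mu(F\ln F)-\mu(F)\ln\mu(F)$.

The two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996) states that
$$\mathrm{Ent}_\mu(F)\le\frac{p(1-p)\ln\frac{1-p}p}{1-2p}\big(\sqrt{F_+}-\sqrt{F_-}\big)^2,$$
with the constant extended continuously to $p=1/2$. By (11), the right side is at most $(1+\ln\frac1p)\,tD/n$. The same argument applies to $P'$. So the whole sample has divergence at most $I=2(1+\ln\frac1p)\,tD$ from a common reference law.

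Draw $j$ uniformly. By Fano's inequality, a data-dependent list of at most $m<J$ indices contains $j$ with probability at most $(I+\ln2)/\ln(J/m)$.

*Output in $\mathcal G$.* Take $p=1/2$ and $t=1/16$, so that $I\le D/4$. With probability at least $1/2$ the learner outputs some $g_k$ with $k\ne j$. Its risk is $(\pi_{\rm p}u+\pi_{\rm n}v)/2\ge\rho/32$.

*Arbitrary output.* Take $t=1/(32\ln N)$. By the symmetry, assume $\pi_{\rm n}v\ge\pi_{\rm p}u$, and set $p=u$. Since $h^2\le\bar\theta'$, we have $p\ge tD/n\ge1/n$. Hence again $I\le D/4$.

Let $S$ be the part of the cube that the output labels $-1$. Suppose that its risk under hypothesis $j$ is below $\frac18\min\{\pi_{\rm p},\pi_{\rm n}v\}$. Then $\mu(S\mid x_j=1)<1/4$ and $\mu(S\mid x_j=-1)>7/8$. So $\mathbf 1_S$ has squared inner product at least $p/8$ with
$$\frac{\mathbf 1\{x_j=-1\}-p}{\sqrt{p(1-p)}}.$$
These functions are orthonormal in $L^2(\mu)$. By Bessel's inequality, at most $8/p\le8n$ indices have this property. By Fano's inequality, with probability at least $1/2$ the risk is at least $\frac18\min\{\pi_{\rm p},\pi_{\rm n}v\}\ge t\rho/16$.

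This proves (a). It also shows that $\mathcal E_{\rm uu}(r)$ and $\mathcal E_{\rm cc}(r)$ are $\gtrsim\rho$.

#### A construction for (b) and (c)

The classifiers are again coordinates of a cube. Now, given the label, the coordinates are independent. A coordinate of *type* $\mathbf r=(\pi_{\rm p}u,\pi_{\rm n}v)$ errs with probability $u$ on positives and $v$ on negatives. All types used below have entries at most $\pi_0/2$, by the hypotheses involving $\pi_0$, so $u,v\le1/2$.

A *block* is a set of $\lceil\exp(D/2)\rceil$ coordinates of one type. Each class below consists of $g^*$ and at most $(n+1)(n'+1)$ blocks. Thus $\ln|\mathcal G|\le D$ when $C_0$ is large.

Let $\hat\theta,\hat\theta'$ be the fractions of positive labels in the two samples. Let $X_g,X'_g$ be the number of false negatives minus the number of false positives of $g$ in each sample. Write $\mathbf a=(a,b)$ and $\mathbf c=(c,d)$; these vectors are linearly independent. Using $a\bar\theta=c\bar\theta'$ and $b\theta=d\theta'$, we get
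$$(\hat r_1,\hat r_2)(g)=\boldsymbol\xi+\mathbf a\frac{X_g}n-\mathbf c\frac{X'_g}{n'},\qquad\boldsymbol\xi=\mathbf a(\theta-\hat\theta)-\mathbf c(\theta'-\hat\theta').\tag{12}$$
These values lie in the fixed grid
$$\Lambda=\{\mathbf a(\theta-k/n)-\mathbf c(\theta'-k'/n'):k,k'\in\mathbb Z\}.$$
Let $\mathcal L$ be the event that $|\hat\theta-\theta|\le20\sqrt{\theta\bar\theta/n}$ and $|\hat\theta'-\theta'|\le20\sqrt{\theta'\bar\theta'/n'}$. Chebyshev's inequality gives $\Pr(\mathcal L)\ge0.995$. Put $C_1=10^6$.

**Lemma 9.** *Condition on labels in $\mathcal L$. Consider a block of type $\mathbf r$ with $nq,\ n'q'\ge C_1$, and let*
$$\bar\eta=\tfrac1{16}\min\{q,\sqrt{Dq/n}\},\qquad\bar\eta'=\tfrac1{16}\min\{q',\sqrt{Dq'/n'}\}.$$
*With probability at least $0.99$, the following holds for all $|\eta|\le\bar\eta$ and $|\eta'|\le\bar\eta'$ simultaneously. Some $g$ in the block has $(\hat r_1,\hat r_2)(g)$ within $\ell_1$-distance $\nu$ of the target*
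$$\boldsymbol\xi+\mathbf r-\mathbf a\eta-\mathbf c\eta',$$
*and equal to the target if the target lies in $\Lambda$.*

*Proof.* Write $\mathbb EX_g=n(\theta u-\bar\theta v)$ for the unconditional mean, and similarly $\mathbb EX'_g$. By (12), it suffices to find $g$ with $X_g=k:=\lfloor\mathbb EX_g-n\eta\rfloor$ and $X'_g=\lfloor\mathbb EX'_g+n'\eta'\rfloor$.

Given the labels, $X_g$ is a difference of two independent binomials. Let $m_0$ be the difference of their means and $W$ the sum. Since $\theta\bar\theta(u+v)^2\le q$, on $\mathcal L$ both $|m_0-\mathbb EX_g|$ and $|W-nq|$ are at most $20\sqrt{nq}$. Hence $W\ge nq/2$, and for $D\ge C_1$,
$$|k-m_0|+1\le n\bar\eta+20\sqrt{nq}+2\le2n\bar\eta\le W/2.$$

Let the binomial with the smaller mean take its mode. This has probability at least $1/(n+1)$, and the mode is within 1 of the mean. The other binomial has mean at least $W/2$. It must take a specified value within $2n\bar\eta$ of that mean, and this value is in its range because $u,v\le1/2$.

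The method of types, with the $\chi^2$ bound on the divergence, gives
$$\Pr(\mathrm{Bin}(m,p)=j)\ge\frac1{m+1}\exp\Big(-\frac{(j-mp)^2}{mp(1-p)}\Big).$$
Therefore
$$\Pr(X_g=k)\ge(n+1)^{-2}\exp(-32n\bar\eta^2/q)\ge(n+1)^{-2}\exp(-D/8).$$
The same holds for $X_g'$. So one coordinate matches both values with probability at least $\exp(-D/3)$. The whole block misses them with probability at most $\exp(-\exp(D/6))$. A union bound over the at most $(n+1)(n'+1)$ pairs of values finishes the proof. ∎

For $\tau\ge C_1\nu$, let $\eta_\tau,\eta'_\tau$ be the values of $\bar\eta,\bar\eta'$ for the type $(\tau,\tau)$. This type has $q=\kappa B\tau$ and $q'=\kappa A\tau$. Since $\kappa AB\ge1$, Lemma 9 applies to every type with both entries at least $\tau$, and it then covers all $|\eta|\le\eta_\tau$ and $|\eta'|\le\eta_\tau'$.

Put $\mathbf w=\mathbf a\eta_\tau+\mathbf c\eta'_\tau$ and $H_\tau=w_1+w_2=A\eta_\tau+B\eta'_\tau$. Then
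$$\tfrac1{16}\min\{\kappa AB\tau,\sqrt{K\tau}\}\le H_\tau\le\tfrac1{16}\sqrt{2K\tau}.\tag{13}$$
If $\sqrt{K\tau}\ge\rho$, the minimum equals $\sqrt{K\tau}$, because $\kappa AB\tau=K\tau/(D\nu)$ and $D\nu\le\rho$.

#### Lower bounds in (b)

**Step 1: the term $K$.** If $\Gamma\le64$, part (a) suffices. Otherwise $\kappa AB\ge\Gamma>64$. Take $\tau=\min\{K/64^2,\pi_0/2\}$, which is at least $\rho/64^2\ge C_1\nu$. By (13), $H_\tau\ge4\tau$.

Let $g^*$ have type $(0,0)$, and add one block of type $(\tau,\tau)$. Apply Lemma 9 with $(\eta,\eta')=(\eta_\tau,\eta'_\tau)$. With probability at least $0.98$, some $g$ in the block satisfies
$$\hat R_{\rm uu}(g)\le\hat R_{\rm uu}(g^*)+2\tau-H_\tau+\nu<\hat R_{\rm uu}(g^*).$$
Every unbiased minimizer then has error $2\tau\gtrsim\min\{K,\pi_0\}$.

**Step 2: the term $\sqrt{Kr}$, for both minimizers.** Let $\tau=r/2$, and suppose that $\tau\ge C_1\nu$ and $\sqrt{K\tau}\ge\rho$. Let $g^*$ have type $(\tau,\tau)$, and add one block of type $(\tau,\tau)+\mathbf w/2$. By (12),
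$$(\hat r_1,\hat r_2)(g^*)=\boldsymbol\xi+(\tau,\tau)-\mathbf a\eta_*-\mathbf c\eta'_*,$$
where $\eta_*,\eta_*'$ are centered, with variances at most $q(g^*)/n$ and $q'(g^*)/n'$. By Chebyshev's inequality, $|\eta_*|\le\eta_\tau/2$ and $|\eta'_*|\le\eta'_\tau/2$ with probability at least $0.99$.

Apply Lemma 9 with $\eta=\eta_*+\eta_\tau/2$ and $\eta'=\eta'_*+\eta'_\tau/2$. The target is $(\hat r_1,\hat r_2)(g^*)\in\Lambda$. So with probability at least $0.97$, a member of the block has the same empirical class-wise risks as $g^*$. For either criterion, some minimizer then lies in the block, and its error is $H_\tau/2\gtrsim\sqrt{Kr}$.

The hypotheses of Step 2 hold if $r\ge2K$. If $r<2K$, then $\sqrt{Kr}\lesssim K$ and Step 1 suffices. This proves (b).

#### Lower bound in (c)

Write $\sigma=\sigma(r)$. The assumptions give $\sigma\ge s\ge\sqrt{C_0}\,\nu$. Also $\sigma\le s+\sqrt{Kr}$. In view of (a), it remains to obtain the terms $s$ and $\sqrt{K(r+\sigma)}$.

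**Step 3: the term $s$.** Consider the event that
$$\frac{\hat\theta-\theta}{\sqrt{\theta\bar\theta/n}}\in[1,2]\qquad\text{and}\qquad\frac{\theta'-\hat\theta'}{\sqrt{\theta'\bar\theta'/n'}}\in[1,2].$$
It is contained in $\mathcal L$. By the Berry–Esseen theorem, its probability is at least $0.01$. On it, $-\boldsymbol\xi$ has non-negative entries whose sum lies in $[s,2s]$.

Let $g^*$ have type $(0,0)$. For each value that $-\boldsymbol\xi$ can take on this event, add a block of that type. The block matching the observed labels has $nq\ge n\kappa ad(\hat\theta-\theta)\ge\sqrt{C_0}\ge C_1$, and likewise $n'q'\ge C_1$.

Apply Lemma 9 to this block with $\eta=\eta'=0$. The target is $(0,0)$, which lies in $\Lambda$ because $n\theta$ and $n'\theta'$ are integers. Hence, with probability bounded below, some $g$ has $\hat R_{\rm cc}(g)=0$ and $R(g)\ge s$. This $g$ is a minimizer, so $\mathcal E_{\rm cc}(r)\gtrsim s$.

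**Step 4: the term $\sqrt{K(r+\sigma)}$.** Let $M=10^5$. We may assume that $\sqrt{K(r+\sigma)}\ge M(\rho+s)$, since otherwise (a) and Step 3 suffice. If $r\ge\sigma$, Step 2 applies and gives the claim.

So let $r<\sigma$, and put $S=\sqrt{K\sigma}$. Then $\rho+s\le\sqrt2S/M$. For $D\ge M^2$, it follows that
$$\sigma\le s+S\sqrt{2/D}\le\frac{3S}M,\qquad\Gamma=\frac{S^2}{\sigma\rho}\ge\frac{M^2}5.$$
Since $bc\le ad$, we have $\Gamma\le2+2\max\{b/a,c/d\}$. By the symmetry we may assume $a\le b/M$, and then also $c\le d/M$.

Let $\tau=\sigma/30$, so that $\tau\ge C_1\nu$ and $\sqrt{K\tau}\ge\rho$. By (13),
$$H_\tau\ge\frac S{16\sqrt{30}}\ge80\sigma,\qquad w_1\le\frac{w_2}M,\qquad w_2\ge40\sigma.$$
Let $g^*$ have type $(r/2,r/2)$, and add one block of type $(\tau,\tau)+\mathbf w/2$. Each member of the block has error $2\tau+H_\tau/2-r\ge H_\tau/4\gtrsim S$. It suffices to show that, with probability bounded below, $g^*$ is not a minimizer.

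*The corrected risk of $g^*$ is often large.* Its error rates $u,v$ are at most $1/4$, so
$$\mathrm{Var}_P(\ell^+_{g^*})=\theta u(1-u)+\bar\theta v(1-v)+\theta\bar\theta(1-u-v)^2\ge\tfrac14\big(\kappa Br/2+\theta\bar\theta\big).$$
Similarly, $\mathrm{Var}_{P'}(\ell^+_{g^*})\ge\frac14(\kappa Ar/2+\theta'\bar\theta')$. The variables $n\hat P\ell^+_{g^*}$ and $n'\hat P'\ell^+_{g^*}$ are independent binomials with variances at least $C_0/4$. By the Berry–Esseen theorem, with probability at least $0.02$ the first is at least one standard deviation above its mean and the second at least one below. In that case,
$$\hat R_{\rm cc}(g^*)\ge\hat R_{\rm uu}(g^*)=r+A(\hat P-P)\ell^+_{g^*}-B(\hat P'-P')\ell^+_{g^*}\ge\frac{s+\sqrt{Kr/(2D)}}{2\sqrt2}\ge\frac\sigma6.$$

*A member of the block does better.* On $\mathcal L$ we have $|\xi_2|\le20\sigma$ and $|\xi_1|\le20\sigma/M$. Put $z=\xi_2/w_2\in[-\frac12,\frac12]$, and apply Lemma 9 with $(\eta,\eta')=(\frac12+z)(\eta_\tau,\eta'_\tau)$. The target is
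$$(\tau+\xi_1-zw_1,\ \tau),\qquad\text{where }|\xi_1-zw_1|\le40\sigma/M.$$
Since $40\sigma/M+\nu\le\tau$, some $g$ in the block has both empirical class-wise risks in $[0,2\tau]$. Every correction function is the identity there, so $\hat R_{\rm cc}(g)\le4\tau<\sigma/6$.

Both conclusions hold together with probability at least $0.02-0.005-0.01=0.005$. Every corrected minimizer then lies in the block. Hence $\mathcal E_{\rm cc}(r)\gtrsim S\gtrsim\sqrt{K(r+\sigma)}$, which completes the proof. ∎
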